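# Non-Restarting CUSUM Charts and a Wald–Wolfowitz Theorem for Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative sum (CUSUM) chart that is capped by an upper boundary and never restarted reports, at every time point, whether a stream of observations is currently out of control. We prove that this chart is exactly optimal when switches of state may depend on past observations. Among all monitoring rules whose two long-run error rates are no larger, it simultaneously minimises the worst-case delays in detecting a deterioration and a recovery. The minimal delays are the expected sample sizes of a sequential probability ratio test, less one, and the Wald–Wolfowitz theorem follows as a special case. We also find the least favourable way in which a stream can switch at given rates. This determines the optimal upper boundary and, for multiple streams, the largest power that can be guaranteed while the marginal false discovery rate is controlled with respect to the current states.

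## 1 Introduction

The cumulative sum (CUSUM) chart of Page (1954) is a standard tool for detecting a change in a stream $X_t$, $t\in\mathbb N=\{1,2,\dots\}$. Suppose that $X_t$ has density $f_0$ while the stream is in control and density $f_1$ while it is out of control, and let $Z_t=\log\{f_1(X_t)/f_0(X_t)\}$. Gandy and Lau (2013) proposed the version

$$S_t=\min\{\max(S_{t-1}+Z_t,0),h\},\tag{1}$$

which has an upper boundary $h$, is never restarted, and signals for as long as $S_t$ is at or above a threshold $\zeta$.

Chart (1) is meant for units, such as hospitals, that keep operating after a signal and may deteriorate and recover many times. The user then wants to know the present state of each unit. The upper boundary was introduced as a practical device to shorten the signal that lingers after a recovery. This leaves open whether another rule could do better, and how $h$ should be chosen. Gandy and Lau also asked how the false discovery rate (FDR) depends on the speed of switching if every signal for a stream that is currently in control counts as false.

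In this paper we answer these questions exactly. We prove in Theorem 1 that no rule with the same or smaller long-run error rates has a smaller worst-case delay than chart (1), in either direction. Thus the two delays do not have to be traded against each other. The competing rule may use the whole history in any way, and no asymptotics or moment conditions are involved. Restricting the competitors to sequential tests run backwards in time gives the theorem of Wald and Wolfowitz (1948). In Theorems 3 and 4 we fix the switching rates, without a Markov assumption, and show that a single value of $h$ is minimax at every level of the marginal FDR.

Exact optimality of the CUSUM chart for one permanent change goes back to Moustakides (1986), who used the criterion of Lorden (1971). Ritov (1990) gave a second proof, based on a change time that depends on the data. The closest work to ours is Lau and Gandy (2013), who transfer this optimality to a pair of bounded charts. Their criterion is the time to the first signal after a permanent change. It does not count later errors, and their result holds for every $h$ above the thresholds. Khas'minskii and Lazareva (1992) show that a filter with two reflecting barriers is asymptotically efficient for a Markov chain observed in small Gaussian noise. Tajer and Heydari (2026) obtain an exact result for transient changes, but for a rule that stops once. In multiple testing, Sun and Cai (2009) prove optimality under a hidden Markov model, while Chen et al. (2020) and Dandapanthula and Ramdas (2025) treat streams that change at most once.

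We borrow three ideas. The duality between reflected and absorbed random walks in Lemma 1 is classical (Phatarfod et al., 1971; Siegmund, 1976). The weights with which our lower bound starts an out-of-control period are those of Moustakides and Ritov. The link between censored likelihood ratios and least favourable distributions is due to Huber (1965).

Our contributions are to show that the upper boundary corresponds to the least favourable way of *ending* an out-of-control period, to deduce that monitoring a switching stream is exactly as hard as testing a fixed one, and to derive the resulting limit on FDR control.

## 2 Non-Restarting CUSUM Charts and Sequential Tests

We first describe the setting. The observations take values in a Euclidean space. The densities $f_0$ and $f_1$ are known and define distinct, mutually absolutely continuous distributions. The state at time $t$ is $\theta_t\in\{0,1\}$, where $0$ means in control. A *spell* is a maximal run of time points in one state.

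A *switching mechanism* is any joint law of states and observations for which there is a filtration $(\mathcal F_t)$ such that $\theta_t$ is $\mathcal F_{t-1}$-measurable, $X_t$ is $\mathcal F_t$-measurable, and $X_t$ has density $f_{\theta_t}$ given $\mathcal F_{t-1}$. A switch may therefore depend on earlier observations and signals, as it does when a hospital reacts to its own outcomes. We write $\mathrm{pr}_j$ and $E_j$ when $\theta_t=j$ for all $t$, and let $\mathcal X_t=\sigma(X_1,\dots,X_t)$.

Fix $0\le h<\infty$, $\zeta\in\mathbb R$ and a starting value $S_0\in[0,h]$. The chart signals at time $t$ when $\delta_t^*=1$, where

$$Y_t=S_{t-1}+Z_t,\qquad \delta_t^*=1\{Y_t\ge\zeta\}.\tag{2}$$

For $0<\zeta\le h$ this is the same as $S_t\ge\zeta$. Using $Y_t$ allows other thresholds, and includes the Shewhart chart as the case $h=0$.

With the chart we associate a sequential probability ratio test. Let $W_n=Z_1+\dots+Z_n$, $W_0=0$, and

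$$M=\inf\{n\ge1: W_n\notin[\zeta-h,\zeta)\}.\tag{3}$$

The test stops at $M$ and decides for $f_1$ if $W_M\ge\zeta$. We write

$$\alpha_0=\mathrm{pr}_0(W_M\ge\zeta),\qquad \alpha_1=\mathrm{pr}_1(W_M<\zeta-h),\qquad d_j=E_j(M)-1.$$

Since the two distributions are distinct and equivalent, there is a $z>0$ such that $Z_1>z$ and $Z_1<-z$ both have positive probability in both states. Fix an integer $k$ with $kz>h$. A run of $k$ increments above $z$ ends the test, so $M$ has geometric tails and $d_j<\infty$.

The next lemma says that the chart performs this test afresh at each time point, reading the data from the newest observation to the oldest.

**Lemma 1.** *Apply the test (3) to $Z_t,Z_{t-1},\dots,Z_1$, in this order. If it stops then, whatever the value of $S_0$, the chart signals at time $t$ if and only if the test decides for $f_1$. If it does not stop, the chart signals at time $t$ when $S_0=h$ and does not when $S_0=0$.*

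The proof is in Appendix 1.

## 3 Exact Optimality

### 3.1 Error Rates and Delays

A *rule* is a sequence $\delta=(\delta_t)$, where $\delta_t\in[0,1]$ is $\mathcal X_t$-measurable and gives the probability of signalling at time $t$. Its error at time $t$ is $L_{0,t}=\delta_t$ in state 0 and $L_{1,t}=1-\delta_t$ in state 1. For the chart we write $L^*_{j,t}$. The long-run error rates are

$$r_j(\delta)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E_j(L_{j,t})\qquad(j=0,1).$$

A switch causes errors in addition to those that occur in the long run. We measure delay by the expected number of errors during a spell, beyond an allowance of $b$ per time point:

$$D_j(\delta,b)=\sup_{\nu\ge0}\ \sup_{\tau}\ \operatorname{ess\,sup}\ E_j\Big\{\sum_{t=\nu+1}^{\tau}(L_{j,t}-b)\ \Big|\ \mathcal X_\nu\Big\}.\tag{4}$$

Here the spell begins after time $\nu$ and ends at a bounded $(\mathcal X_t)$-stopping time $\tau\ge\nu$. As $f_0$ and $f_1$ are equivalent, the essential supremum covers every pattern of earlier switches. We call $D_1$ the *detection delay* and $D_0$ the *recovery delay*.

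Definition (4) extends Lorden's criterion. For a rule that signals permanently from some stopping time onwards, $D_1(\delta,0)$ is Lorden's worst-case delay, less one. Note that $D_j(\delta,b)$ is non-negative and non-increasing in $b$, and that it is infinite if $b<r_j(\delta)$.

### 3.2 Simultaneous Minimisation of Both Delays

We now state the main result. Let $T_j$ and $K_j$ be the numbers of time points and of spells in state $j$ among the times $1,\dots,T$.

**Theorem 1.** *Consider any chart (2), and let $j\in\{0,1\}$.*

*(i) The chart has $r_j(\delta^*)=\alpha_j$ and $D_j(\delta^*,\alpha_j)=d_j$. Under every switching mechanism and for every $T$,*

$$E\Big(\sum_{t\le T:\ \theta_t=j}L^*_{j,t}\Big)\le\alpha_jE(T_j)+d_jE(K_j).\tag{5}$$

*(ii) Every rule $\delta$ with $r_{1-j}(\delta)\le\alpha_{1-j}$ has $D_j(\delta,\alpha_j)\ge d_j$.*

*(iii) If $Z_1$ has no atoms and a rule in (ii) attains equality, then $T^{-1}\sum_{t\le T}E_{1-j}|\delta_t-\delta^*_t|\to0$.*

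The proof is in Appendix 2. In words, a rule whose two error rates are no larger than those of the chart has both delays at least as large. By monotonicity in $b$, this remains true if each rule is given its own error rates as allowances. Part (ii) places no condition on the other delay, so faster detection cannot be bought with slower recognition of recovery. Part (iii) shows that the optimal rule is essentially unique.

The two parameters of the chart are enough to meet any prescribed error rates.

**Corollary 1.** *Suppose $Z_1$ has no atoms, and let $a_0,a_1\in(0,1)$. Among the rules with $r_0(\delta)\le a_0$ and $r_1(\delta)\le a_1$ there is a chart (2) that minimises both $D_0(\delta,a_0)$ and $D_1(\delta,a_1)$.*

Any sequential test can be turned into a rule: apply it to $X_t,X_{t-1},\dots,X_1$ and signal if it stops with a decision for $f_1$. For these special rules, Theorem 1 yields the Wald–Wolfowitz theorem, in the form given by Burkholder and Wijsman (1963).

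**Corollary 2.** *Consider a sequential test with error probabilities at most $\alpha_0$ and $\alpha_1$, whose sample size $M'\ge1$ is almost surely finite in both states. The corresponding rule has $r_j(\delta)\le\alpha_j$ and $D_j(\delta,\alpha_j)\le E_j(M')-1$. Hence $E_j(M')\ge E_j(M)$ for $j=0,1$.*

Both corollaries are proved in Appendix 2. The proof of Theorem 1 does not use the Wald–Wolfowitz theorem or any dynamic programming.

### 3.3 Switching Times Fixed in Advance

Definition (4) takes the worst history and lets the end of a spell depend on the data. In this section we show that little can be gained by giving up this protection. Let $E^\nu$ denote expectation when the stream is in control up to time $\nu$ and out of control afterwards, and put

$$\bar D_1(\delta,b)=\sup_{\nu,m\ge0}\ \sum_{t=\nu+1}^{\nu+m}\{E^\nu(1-\delta_t)-b\}\le D_1(\delta,b).$$

This criterion involves one spell with a fixed start and a fixed length.

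**Theorem 2.** *Suppose $E_j(Z_1^2)<\infty$ for $j=0,1$. There is a constant $C$, depending only on $f_0$ and $f_1$, such that for every chart with $\alpha_0>0$ and every rule with $r_0(\delta)\le\alpha_0$,*

$$\bar D_1(\delta,\alpha_1)\ge d_1-C\{1+\alpha_1\log(1/\alpha_0)\}.$$

The proof is in Appendix 3, and it also applies with the states exchanged. If the error rates tend to zero with $\alpha_1\log(1/\alpha_0)$ bounded, for example with $\alpha_0=\alpha_1$, then the chart stays within a bounded number of observations of the best rule.

## 4 False Discovery Rate

### 4.1 Null Hypothesis: In Control Now

We now consider error probabilities pointwise in time, for the null hypothesis $\theta_t=0$. To avoid start-up effects we let $t$ range over $\mathbb Z$, and a rule may use all observations up to time $t$.

A run of $k$ increments above $z$ takes the chart to $h$ from any value. Under any mechanism, the conditional probability of such a run in a given block is bounded away from zero. So (1) almost surely has a unique solution on $\mathbb Z$, and it is a function of the past observations. A chart started at a finite time coincides with this solution after the first such run.

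Fix $\pi_1=1-\pi_0\in(0,1)$ and $\varepsilon>0$. Let $\mathcal M$ be the class of switching mechanisms with

$$\mathrm{pr}(\theta_t=1)=\pi_1,\qquad \mathrm{pr}(\theta_t=1,\theta_{t+1}=0)\le\varepsilon\qquad(t\in\mathbb Z).$$

Switches in the two directions are then equally likely, so $\mathrm{pr}(\theta_{t+1}\ne j\mid\theta_t=j)\le\lambda_j$, where $\lambda_j=\varepsilon/\pi_j$. The stationary Markov chain with switching probabilities $\lambda_0$ and $\lambda_1$ is one member of $\mathcal M$.

Suppose we monitor $N$ streams, each following a mechanism in $\mathcal M$. They may depend on one another. At time $t$, let $R$ be the number of streams that signal and $V$ the number of these that are in control at time $t$. The FDR of Benjamini and Hochberg (1995) is $E(V/R)$, with $0/0=0$. The marginal FDR is $E(V)/E(R)$.

### 4.2 Algorithm

For a function $\rho$ on $[0,1]$ define

$$\mathcal T\rho(x)=\int\{xf_0+(1-x)f_1\}\,\rho\Big\{\frac{xf_0}{xf_0+(1-x)f_1}\Big\},$$

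where the integral is over the sample space. Let $\operatorname{logit}x=\log\{x/(1-x)\}$.

**Algorithm 1** (Control of the marginal FDR at $q\in(0,\pi_0)$).

1. Let $\rho_0(x)=\min\{\pi_0x,\pi_1(1-x)\}$, $\rho_{n+1}=\min(\rho_0,\varepsilon+\mathcal T\rho_n)$ and $\rho=\lim\rho_n$. Let $(l,u)$ be the interval on which $\rho<\rho_0$, with $l=u=\pi_1$ if it is empty. Set $h=\operatorname{logit}u-\operatorname{logit}l$.

2. For this $h$, regard $\alpha_j$ and $d_j$ as functions of $\zeta$, and let
$$A(\zeta)=\pi_0\alpha_0+\varepsilon d_0,\qquad B(\zeta)=\pi_1(1-\alpha_1)-\varepsilon d_1.$$
Choose $\zeta$ such that $A(\zeta)/\{A(\zeta)+B(\zeta)\}=q$.

3. Run the chart on each stream, and signal those with $Y_t\ge\zeta$.

Step 1 is the classical recursion for a Bayes sequential test (Arrow et al., 1949). After division by $\varepsilon$, an observation costs 1 and a wrong decision in state $j$ costs $1/\lambda_j$. Thus $h$ is the width of the continuation region of the Bayes test whose losses are the mean spell lengths. It does not depend on $q$.

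### 4.3 The Least Favourable Switching Mechanism

We begin with a single stream. Let $\mathrm{TV}=\frac12\int|f_1-f_0|$.

**Theorem 3.** *(i) For every chart, every mechanism in $\mathcal M$ and every $t$,*

$$\mathrm{pr}(\delta_t^*\ne j\mid\theta_t=j)\le\alpha_j+\lambda_jd_j\qquad(j=0,1).\tag{6}$$

*Now let $l$ and $h$ be given by Step 1.*

*(ii) There is one mechanism in $\mathcal M$ under which (6) is an equality for all $j$, $\zeta$ and $t$, and*

$$\operatorname{logit}\mathrm{pr}(\theta_t=1\mid X_s,\ s\le t)=Y_t+\operatorname{logit}l.\tag{7}$$

*(iii) For each $x\in(0,1)$, the chart with $\zeta=\operatorname{logit}x-\operatorname{logit}l$ minimises*

$$\sup_{\mathcal M}E\{x(1-\theta_t)\delta_t+(1-x)\theta_t(1-\delta_t)\}$$

*over all rules. The minimum is $\mathcal T\rho(x)$.*

*(iv) We have $h>0$ if and only if $\lambda_0+\lambda_1<\mathrm{TV}$. In that case*

$$h\le\log\{(1-\lambda_0)(1-\lambda_1)/(\lambda_0\lambda_1)\}.$$

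Under the mechanism in (ii), the stream deteriorates only when its chart is at $0$ and recovers only when its chart is at $h$. Part (iv) gives the exact speed of switching at which past observations stop being useful in the worst case.

**Theorem 4.** *Suppose $Z_1$ has no atoms and is unbounded above. Then Step 2 has a solution, and the following hold for every $N$ and $t$.*

*(i) Algorithm 1 has $E(V)\le qE(R)$ and $E(R-V)\ge NB(\zeta)$. If the streams are independent, it also has $E(V/R)\le q$.*

*(ii) Let the streams be independent copies of the mechanism in Theorem 3(ii), and let $\operatorname{logit}x=\zeta+\operatorname{logit}l$. Then $x<1-q$, and every procedure based on the observations from all streams up to time $t$ satisfies*

$$E(R-V)\le NB(\zeta)+\frac{x}{1-q-x}\,E(V-qR).\tag{8}$$

The proofs are in Appendix 4. Thus $NB(\zeta)$ is exactly the largest expected number of true discoveries that can be guaranteed with marginal FDR at most $q$, and Algorithm 1 attains it. By (8), the same limit applies up to $o(N)$ to procedures whose false discovery proportion is at most $q+o_p(1)$ as $N\to\infty$.

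## 5 Examples

First let the observations be binary, with $f_1(1)=f_0(0)=3/4$, so that $Z_t=\pm\log3$. For an integer $m\ge1$ take $h=(2m-1)\log3$, $\zeta=m\log3$ and $S_0=0$. The chart is a counter with $2m$ states that signals in its upper half. The gambler's ruin formulae give

$$\alpha_0=\alpha_1=\frac1{1+3^m},\qquad d_0=d_1=2m\,\frac{3^m-1}{3^m+1}-1.$$

For $m=4$ the error rates are $1/82$ and the delays are $279/41\approx6.80$. By Theorem 1, no rule with these error rates improves on this eight-state counter, however much memory it uses. If $\lambda_0=\lambda_1=0.01$, the bound (6) is $0.080$, of which $0.068$ is due to switching.

Next let $f_0$ and $f_1$ be the $N(0,1)$ and $N(1,1)$ densities, so that $\mathrm{TV}\approx0.383$. The Shewhart chart is minimax once $\lambda_0+\lambda_1$ reaches this value. The simulations of Gandy and Lau use the switching probabilities $0.07$ and $0.01$ and the boundary $h=10$. For these rates, Theorem 3(iv) shows that the minimax boundary in the steady state is positive and below $7.2$.

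## 6 Discussion

We have assumed that both densities are known. The functions used to prove (5) are monotone, so (5) continues to hold if the conditional distribution of $Z_t$ is stochastically smaller than under $f_0$ when in control, and stochastically larger than under $f_1$ when out of control. This covers normal shifts of unknown and varying size above a given minimum.

Exact optimality relies on allowing switches to depend on the data. For switching times fixed in advance we have proved only the bound in Theorem 2. Theorem 4 requires $\pi_1$ and $\varepsilon$ to be specified. Its optimality statement concerns the marginal FDR, and we do not claim it among all procedures that control $E(V/R)$.

With three or more states, a sequential test can still be run backwards to give a monitoring rule. We do not know when such a rule is optimal.

## Appendix 1

### Proof of Lemma 1

Let $\tilde W_n=Z_t+\dots+Z_{t-n+1}$. We show by induction on $n\le t$ that, if the test has not stopped before step $n$, then

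$$Y_t\ge\zeta\iff S_{t-n}\ge\zeta-\tilde W_n.\tag{9}$$

For $n=1$ this is (2). Suppose it holds for $n$. The right-hand side is true if $\tilde W_n\ge\zeta$ and false if $\tilde W_n<\zeta-h$, in agreement with the test. Otherwise $0<\zeta-\tilde W_n\le h$. If $n=t$, this gives the last claim of the lemma. If $n<t$, truncation to $[0,h]$ does not affect a comparison with a number in $(0,h]$. So we may replace $S_{t-n}$ in (9) by $Y_{t-n}=S_{t-n-1}+Z_{t-n}$, which gives (9) for $n+1$. ∎

### Consequences of Lemma 1

Put $s_0=0$ and $s_1=h$. Let $g_{j,n}(s)=E_j(L^*_{j,n})$ for the chart started at $S_0=s$. The chart is monotone in its starting value. By Lemma 1, $g_{j,n}(s_j)$ is the probability under $\mathrm{pr}_j$ that the test makes a wrong decision by step $n$, and

$$g_{j,n}(s_j)\le g_{j,n}(s)\le g_{j,n}(s_{1-j})=g_{j,n}(s_j)+\mathrm{pr}_j(M>n).\tag{10}$$

Hence $g_{j,n}\to\alpha_j$ uniformly on $[0,h]$. Define

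$$G_j(s)=\sum_{n\ge1}\{g_{j,n}(s)-g_{j,n}(s_j)\}.$$

Since $\sum_{n\ge1}\mathrm{pr}_j(M>n)=d_j$, we have

$$0=G_j(s_j)\le G_j(s)\le G_j(s_{1-j})=d_j.\tag{11}$$

For the chart started at $s$, the Markov property gives

$$E_j\{G_j(S_1)\}=\sum_{n\ge1}\{g_{j,n+1}(s)-g_{j,n}(s_j)\}=G_j(s)-g_{j,1}(s)+\alpha_j.$$

Therefore

$$E_j\{L^*_{j,t}-\alpha_j+G_j(S_t)\mid\mathcal X_{t-1}\}=G_j(S_{t-1}).\tag{12}$$

## Appendix 2

### Proof of Theorem 1

We start with (i). The convergence of $g_{j,n}$ gives $E_j(L^*_{j,t})\to\alpha_j$, so $r_j(\delta^*)=\alpha_j$. By (12), optional stopping and (11),

$$E_j\Big\{\sum_{t=\nu+1}^\tau(L^*_{j,t}-\alpha_j)\ \Big|\ \mathcal X_\nu\Big\}=G_j(S_\nu)-E_j\{G_j(S_\tau)\mid\mathcal X_\nu\}\le d_j.$$

Thus $D_j(\delta^*,\alpha_j)\le d_j$. Equality will follow from (ii).

Under a general mechanism, (12) holds conditionally on $\mathcal F_{t-1}$ on the event $\theta_t=j$. The left-hand side of (5), less $\alpha_jE(T_j)$, is therefore the expectation of

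$$\sum_{t\le T:\ \theta_t=j}\{G_j(S_{t-1})-G_j(S_t)\}.$$

This sum telescopes to at most $d_j$ on each spell, which proves (5).

We next prove (ii) and (iii) for $j=1$. We may assume that $D=D_1(\delta,\alpha_1)$ is finite. Let $w_0=e^{S_0}$ and, for $t\ge1$,

$$w_t=(1-e^{Y_t})^+,\qquad c_t=\min(1,e^{h-Y_t}).$$

Checking the cases $Y_t<0$, $0\le Y_t\le h$ and $Y_t>h$ shows that $e^{S_t}=c_te^{Y_t}+w_t$. Combining this repeatedly with $e^{Y_t}=e^{Z_t}e^{S_{t-1}}$ gives

$$e^{Y_t}=\sum_{\nu=0}^{t-1}w_\nu\,c_{\nu,t}\,e^{W_t-W_\nu},\qquad c_{\nu,t}=\prod_{i=\nu+1}^{t-1}c_i,\tag{13}$$

where an empty product is 1. We can read $w_\nu$ as the weight of a spell that begins after time $\nu$, and $c_{\nu,t}$ as the probability that it lasts until time $t$. Define

$$J_T(\delta)=\sum_{t=1}^TE_0\{e^{Y_t}(1-\delta_t-\alpha_1)\},\qquad \Gamma_T=\sum_{\nu=0}^{T-1}E_0(w_\nu).$$

*An upper bound for the rule.* By (13) and a change of measure after time $\nu$,

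$$J_T(\delta)=\sum_{\nu=0}^{T-1}E_0\Big[w_\nu\,E_1\Big\{\sum_{t=\nu+1}^Tc_{\nu,t}(L_{1,t}-\alpha_1)\ \Big|\ \mathcal X_\nu\Big\}\Big].$$

Fix $\nu$. For $v\in(0,1)$, let $\tau_v$ be the smaller of $T$ and $\inf\{t>\nu:c_{\nu,t+1}\le v\}$. This is a stopping time, because $c_{\nu,t+1}$ is $\mathcal X_t$-measurable. For $\nu<t\le T$ we have $\tau_v\ge t$ if and only if $c_{\nu,t}>v$. So the inner sum equals

$$\int_0^1\sum_{t=\nu+1}^{\tau_v}(L_{1,t}-\alpha_1)\,dv.$$

Fubini's theorem and (4) now yield

$$J_T(\delta)\le D\,\Gamma_T.\tag{14}$$

*A lower bound for the chart.* Multiplying (12) by $e^{S_{t-1}}$ and changing the measure of $X_t$ gives

$$E_0\{e^{Y_t}(L^*_{1,t}-\alpha_1)\}=E_0\{e^{S_{t-1}}G_1(S_{t-1})\}-E_0\{e^{Y_t}G_1(S_t)\}.$$

Since $G_1(0)=d_1$ and $G_1(h)=0$, the same three cases as before show that

$$e^{S_t}G_1(S_t)=e^{Y_t}G_1(S_t)+d_1w_t\qquad(t\ge1).$$

We sum over $t$ and use $w_0\le e^h$ and $E_0(e^{Y_T})\le e^h$ to obtain

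$$J_T(\delta^*)=w_0G_1(S_0)+d_1(\Gamma_T-w_0)-E_0\{e^{Y_T}G_1(S_T)\}\ge d_1\Gamma_T-2d_1e^h.\tag{15}$$

*Comparison.* As in the Neyman–Pearson lemma, $(e^{Y_t}-e^\zeta)(\delta^*_t-\delta_t)\ge0$. Subtracting (15) from (14) therefore gives

$$(D-d_1)\Gamma_T+2d_1e^h\ \ge\ \sum_{t=1}^TE_0\big(|e^{Y_t}-e^\zeta|\,|\delta_t^*-\delta_t|\big)+e^\zeta\sum_{t=1}^TE_0(\delta^*_t-\delta_t).\tag{16}$$

The last sum, divided by $T$, has lower limit $\alpha_0-r_0(\delta)\ge0$. If the $k+1$ increments ending at time $t$ are all below $-z$, then $Y_t<-z$. Hence, for $t>k$,

$$E_0(w_t)\ge(1-e^{-z})\,\mathrm{pr}_0(Z_1<-z)^{k+1}>0,$$

and so $\liminf\Gamma_T/T>0$. Dividing (16) by $T$ shows that $D\ge d_1$. This proves (ii).

If $D=d_1$, the first sum in (16) is $o(T)$. Thus, for every $\eta>0$,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE_0|\delta_t^*-\delta_t|\le\sup_t\mathrm{pr}_0(|Y_t-\zeta|\le\eta)\le\sup_y\mathrm{pr}_0(|Z_1-y|\le\eta).$$

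If $Z_1$ has no atoms, the right-hand side tends to zero with $\eta$. This proves (iii).

For $j=0$, exchange $f_0$ and $f_1$, and replace $(Z_t,Y_t,S_t,\zeta,\delta_t,\delta_t^*)$ by $(-Z_t,h-Y_t,h-S_t,h-\zeta,1-\delta_t,1-\delta_t^*)$. The result is again a chart, except that a tie at the threshold is resolved the other way. The Neyman–Pearson inequality is unaffected by ties, and (11) and (12) hold for both states. So the same argument applies. ∎

### Proof of Corollary 1

No $W_n$ has atoms. For given $(h,\zeta)$, the decision of the test is therefore almost surely unchanged by sufficiently small changes of the parameters. Hence $\alpha_0$ and $\alpha_1$ are continuous in $(h,\zeta)$. For fixed $h$, the probability $\alpha_0=\lim_t\mathrm{pr}_0(Y_t\ge\zeta)$ is non-increasing in $\zeta$. Considering the first step, and changing the measure at time $M$, gives

$$\mathrm{pr}_0(Z_1\ge\zeta)\le\alpha_0\le e^{-\zeta},\qquad\alpha_1\le e^{\zeta-h}.\tag{17}$$

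Choose $H$ with $e^{-H}<a_0a_1$, and let $\mathcal C=\{(h,\zeta):0\le h\le H,\ \alpha_0=a_0\}$. By (17), $\mathcal C$ is compact and its section at each $h$ is a non-empty interval. It is therefore connected, since a partition of $\mathcal C$ into two closed sets would project to such a partition of $[0,H]$.

At the points of $\mathcal C$ with $h=H$ we have $\alpha_1\le e^{-H}/a_0<a_1$. If $\alpha_1\le a_1$ at a point of $\mathcal C$ with $h=0$, then that chart meets both constraints and has zero delays, so it is optimal. Otherwise $\alpha_1=a_1$ somewhere on $\mathcal C$, and Theorem 1 applies. ∎

### Proof of Corollary 2

Fix $j$. Let $e_n\le\alpha_j$ be the probability under $\mathrm{pr}_j$ that the test makes a wrong decision by step $n$. At time $s+n$, the first $n$ observations that it reads are independent of $\mathcal X_s$. Hence

$$e_n\le E_j(L_{j,s+n}\mid\mathcal X_s)\le e_n+\mathrm{pr}_j(M'>n).$$

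Taking $s=0$ gives $r_j(\delta)\le\alpha_j$. Now let $\nu\le\tau\le T$. Write the sum over $\nu<t\le\tau$ as the sum over $\nu<t\le T$ less the sum over $\tau<t\le T$. Using the upper bound with $s=\nu$, and the lower bound on each event $\{\tau=s\}$, we get

$$
\begin{aligned}
E_j\Big(\sum_{t=\nu+1}^\tau L_{j,t}\ \Big|\ \mathcal X_\nu\Big)&\le\sum_{n\ge1}\mathrm{pr}_j(M'>n)+E_j\Big(\sum_{n=T-\tau+1}^{T-\nu}e_n\ \Big|\ \mathcal X_\nu\Big)\\
&\le E_j(M')-1+\alpha_jE_j(\tau-\nu\mid\mathcal X_\nu).
\end{aligned}
$$

So $D_j(\delta,\alpha_j)\le E_j(M')-1$. The last claim follows from Theorem 1(ii). ∎

## Appendix 3

### Proof of Theorem 2

We use three standard facts about a random walk $W_n$ whose increments have mean $I>0$ and finite variance.

(a) The expected overshoot over any level $\gamma\ge0$ is at most $E(Z_1^2)/I$ (Lorden, 1970).

(b) $E\{\sup_{n\ge0}(nI/2-W_n)\}<\infty$ (Kiefer and Wolfowitz, 1956).

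(c) $\sum_n\mathrm{pr}(W_n\le nI/2)<\infty$ (Hsu and Robbins, 1947).

Let $I=E_1(Z_1)$, $\gamma=\log(1/\alpha_0)$ and $m=\lceil2\gamma/I\rceil+1$. The constant $C$ may change from line to line. By (17), $\zeta\le\gamma$, so $M\le\inf\{n:W_n>\gamma\}$. Wald's identity and (a) give

$$d_1\le\gamma/I+C.\tag{18}$$

For $t\ge m$, consider the truncated Shiryaev–Roberts statistic $\Lambda_t=\sum_{n=1}^me^{W_t-W_{t-n}}$. Write $\bar D=\bar D_1(\delta,\alpha_1)$. By a change of measure,

$$\sum_{t=m}^TE_0\{(1-\delta_t)\Lambda_t\}=\sum_{t=m}^T\sum_{n=1}^mE^{t-n}(1-\delta_t)\le T(\bar D+\alpha_1m).$$

Also $(1-\delta_t)\Lambda_t\ge\Lambda_t1\{\Lambda_t\le e^\gamma\}-e^\gamma\delta_t$. Under $\mathrm{pr}_0$, each $\Lambda_t$ has the law of $\Lambda=\sum_{n=1}^me^{W_n}$. We divide by $T$, let $T\to\infty$ and use $e^\gamma r_0(\delta)\le1$ to obtain

$$\bar D+\alpha_1m+1\ge E_0(\Lambda 1\{\Lambda\le e^\gamma\})=\sum_{n=1}^mQ_n(\Lambda\le e^\gamma).\tag{19}$$

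Here, under $Q_n$, the first $n$ observations have density $f_1$ and the others have density $f_0$.

Let $\xi$ be independent of the observations, with the law that $\sum_{i\ge1}e^{W_i}$ has under $\mathrm{pr}_0$. Put

$$\eta_n=\log\Big(\xi+\sum_{i=0}^{n-1}e^{-W_i}\Big),\qquad\sigma=\inf\{n\ge1:W_n+\eta_n>\gamma\}.$$

Taking the factor $e^{W_n}$ out of $\Lambda$ and reversing the order of the first $n$ increments shows that

$$Q_n(\Lambda\le e^\gamma)\ge\mathrm{pr}_1(W_n+\eta_n\le\gamma)\ge\mathrm{pr}_1(\sigma>n).$$

We have $0\le\eta_n\le\eta_\infty$. Moreover,

$$\sum_{i\ge0}e^{-W_i}\le\frac{\exp\{\sup_i(iI/2-W_i)\}}{1-e^{-I/2}},$$

and $\xi$ has a similar bound because $E_0(Z_1)<0$. So $E_1(\eta_\infty)\le C$ by (b).

For $n>m$ we have $\mathrm{pr}_1(\sigma>n)\le\mathrm{pr}_1(W_n\le nI/2)$. By (c), these probabilities sum to at most $C$, and $E_1(\sigma)<\infty$. Wald's identity, with $\xi$ included in the initial information, gives $IE_1(\sigma)=E_1(W_\sigma)\ge\gamma-C$. Consequently

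$$\sum_{n=1}^m\mathrm{pr}_1(\sigma>n)=E_1(\sigma)-1-\sum_{n>m}\mathrm{pr}_1(\sigma>n)\ge\gamma/I-C.$$

Together with (18) and (19), this gives $\bar D\ge d_1-C-\alpha_1m$, as required. ∎

## Appendix 4

### Proof of Theorem 3

We start with (i). Fix $j$ and $t$, and let

$$\phi_n=E\big[1\{\theta_{t-n+1}=j\}\,g_{j,n}(S_{t-n})\big]\qquad(n\ge1).$$

Then $\phi_1=\mathrm{pr}(\theta_t=j,\delta_t^*\ne j)$ and $\phi_n\to\pi_j\alpha_j$. Conditioning on $\mathcal F_{t-n-1}$ shows that $\phi_{n+1}=E[1\{\theta_{t-n}=j\}g_{j,n}(S_{t-n})]$. Writing $i=t-n$, we get

$$
\begin{aligned}
\phi_n-\phi_{n+1}&=E\big[1\{\theta_i\ne j,\theta_{i+1}=j\}g_{j,n}(S_i)\big]-E\big[1\{\theta_i=j,\theta_{i+1}\ne j\}g_{j,n}(S_i)\big]\\
&\le\varepsilon\,\mathrm{pr}_j(M>n).
\end{aligned}\tag{20}
$$

The inequality follows from (10), since the two events have the same probability and this is at most $\varepsilon$. Summing over $n$ gives $\phi_1\le\pi_j\alpha_j+\varepsilon d_j$, which is (6).

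*A fixed point.* For (ii) we first find the stationary law of the posterior probability. For a random variable $p\in[0,1]$ with mean $\pi_1$, let

$$\psi_p(x)=E[\min\{x(1-p),(1-x)p\}]=E\{\min(x,p)\}-\pi_1x.$$

This function determines the law of $p$. As $\rho_0(x)=\min(x,\pi_1)-\pi_1x$,

$$\rho_0(x)-\psi_p(x)=\begin{cases}E(x-p)^+&(x\le\pi_1),\\ E(p-x)^+&(x\ge\pi_1).\end{cases}\tag{21}$$

Given $p$, draw $X$ from the density $pf_1+(1-p)f_0$, and let

$$p'=\frac{pf_1(X)}{pf_1(X)+(1-p)f_0(X)}.$$

Then $E(p')=\pi_1$ and

$$\psi_{p'}(x)=\int E[\min\{x(1-p)f_0,(1-x)pf_1\}]=\mathcal T\psi_p(x).\tag{22}$$

The operator $\mathcal T$ is monotone. It also preserves concavity, because $(a,b)\mapsto(a+b)\rho\{a/(a+b)\}$ is concave when $\rho$ is. Hence the $\rho_n$ decrease to a concave function $\rho$ with $0\le\rho\le\rho_0$. By dominated convergence,

$$\rho=\min(\rho_0,\varepsilon+\mathcal T\rho).\tag{23}$$

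The bounds $0\le\rho\le\rho_0$ imply that $\rho$ is continuous, vanishes at $0$ and $1$, and has right derivative $\rho'_+$ in $[-\pi_1,\pi_0]$. So $\mathrm{pr}(p>x)=\pi_1+\rho'_+(x)$, for $0\le x<1$, defines a law on $[0,1]$. Integration shows that it has mean $\pi_1$ and that $\psi_p=\rho$. From now on $p$ has this law.

Let $\kappa=\rho_0-\psi_{p'}$. By (22) and (23), $\rho_0-\rho=(\kappa-\varepsilon)^+$. By (21), $\kappa$ is continuous, vanishes at $0$ and $1$, is non-decreasing on $[0,\pi_1]$ and is non-increasing on $[\pi_1,1]$. Thus $\{\rho<\rho_0\}$ is either an interval $(l,u)$ with $0<l<\pi_1<u<1$, or it is empty and $l=u=\pi_1$. In both cases

$$E(l-p')^+=E(p'-u)^+\le\varepsilon,\tag{24}$$

with equality if $h>0$.

Let $p''=\min\{\max(p',l),u\}$. It has mean $\pi_1$ by (24). For $x\le\pi_1$,

$$E(x-p'')^+=\kappa(x)-\kappa\{\min(x,l)\}=\{\kappa(x)-\varepsilon\}^+.$$

Similarly, $E(p''-x)^+=\{\kappa(x)-\varepsilon\}^+$ for $x\ge\pi_1$. By (21), $\psi_{p''}=\rho$. So $p''$ has the same law as $p$, and in particular $l\le p\le u$.

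*The mechanism.* Draw $p_0$ from the law of $p$, and let $\theta_1=1$ with probability $p_0$. For $t\ge1$, draw $X_t$ from $f_{\theta_t}$ and put

$$\operatorname{logit}p_t'=\operatorname{logit}p_{t-1}+Z_t,\qquad p_t=\min\{\max(p'_t,l),u\}.$$

If $\theta_t=1$, switch with probability $(p'_t-u)^+/p'_t$. If $\theta_t=0$, switch with probability $(l-p'_t)^+/(1-p'_t)$.

Suppose that $\mathrm{pr}(\theta_t=1\mid p_0,X_1,\dots,X_{t-1})=p_{t-1}$, as is true for $t=1$. Bayes' formula gives

$$\mathrm{pr}(\theta_t=1\mid p_0,X_1,\dots,X_t)=p_t',\tag{25}$$

and therefore

$$\mathrm{pr}(\theta_{t+1}=1\mid p_0,X_1,\dots,X_t)=p'_t-(p'_t-u)^++(l-p'_t)^+=p_t.$$

By induction both identities hold for all $t$. Since $p_1$ has the law of $p''$, the pair $(p_1,\theta_2)$ has the same law as $(p_0,\theta_1)$. The Markov chain $(X_t,p_t,\theta_{t+1})$ is thus stationary, and extends to $t\in\mathbb Z$. With its natural filtration it is a switching mechanism, and by (24) it belongs to $\mathcal M$.

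The process $\operatorname{logit}p_t-\operatorname{logit}l$ solves (1), so it equals $S_t$. Hence $\operatorname{logit}p'_t=Y_t+\operatorname{logit}l$, and $p'_t$ is a function of $(X_s)_{s\le t}$. By (25) and stationarity, $\theta_t-p'_t$ is orthogonal to every bounded function of finitely many $X_s$ with $s\le t$. This proves (7).

If $h>0$, a switch in each direction has probability exactly $\varepsilon$, and the stream leaves state $j$ only when the chart is at $s_j$. So (20) is an equality, whatever $\zeta$ is. If $h=0$, both sides of (20) vanish. This completes the proof of (ii).

*The remaining claims.* Under this mechanism, the risk in (iii) equals

$$E\{x(1-p_t')\delta_t+(1-x)p'_t(1-\delta_t)\}\ge\psi_{p'}(x)=\mathcal T\rho(x).$$

Equality holds for $\delta_t=1\{p'_t\ge x\}$, which is the stated chart. By (i) and (ii), the risk of this chart is no larger under any other mechanism in $\mathcal M$. This proves (iii).

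For (iv), note that $h=0$ if and only if $\rho_1=\rho_0$, that is, if and only if $\rho_0-\mathcal T\rho_0\le\varepsilon$. The constant variable $\pi_1$ has $\psi_{\pi_1}=\rho_0$. So (21) and (22) show that $\rho_0-\mathcal T\rho_0$ is largest at $\pi_1$, where it equals

$$\pi_0\pi_1\Big\{1-\int\min(f_0,f_1)\Big\}=\pi_0\pi_1\mathrm{TV}.$$

As $\varepsilon=\pi_0\pi_1(\lambda_0+\lambda_1)$, the first claim follows. If $h>0$, then (24) gives $\varepsilon=E(l-p')^+\le lE(1-p')=l\pi_0$, and likewise $\varepsilon\le(1-u)\pi_1$. Thus $l\ge\lambda_0$ and $u\le1-\lambda_1$, which gives the bound on $h$. ∎

### Proof of Theorem 4

Under the mechanism of Theorem 3(ii),

$$A(\zeta)=\mathrm{pr}(\theta_t=0,Y_t\ge\zeta),\qquad B(\zeta)=\mathrm{pr}(\theta_t=1,Y_t\ge\zeta).$$

The ratio in Step 2 is therefore $E(1-p_t'\mid Y_t\ge\zeta)$. Since $Y_t$ has no atoms and is unbounded above, this ratio is well defined and continuous in $\zeta$. It tends to $\pi_0$ as $\zeta\to-\infty$ and, by (7), to $0$ as $\zeta\to\infty$. So Step 2 has a solution, and at this solution $1-q=E(p'_t\mid p'_t\ge x)>x$.

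By (6), under any mechanism in $\mathcal M$ a stream gives a false signal with probability at most $A(\zeta)$, and a true signal with probability at least $B(\zeta)$. Since $(1-q)A(\zeta)=qB(\zeta)$, stream $i$ satisfies

$$E\{(1-\theta_{i,t})\delta^*_{i,t}\}\le qE(\delta^*_{i,t}).$$

Summing over the streams gives the first two claims in (i). Now suppose the streams are independent, and let $R_{-i}=R-\delta^*_{i,t}$. Then

$$E\Big(\frac VR\Big)=\sum_{i=1}^NE\{(1-\theta_{i,t})\delta^*_{i,t}\}\,E\Big(\frac1{1+R_{-i}}\Big)\le q\sum_{i=1}^NE\Big(\frac{\delta^*_{i,t}}{1+R_{-i}}\Big)=q\,\mathrm{pr}(R>0)\le q.$$

For (ii), let $\delta_{i,t}$ be the probability with which an arbitrary procedure signals stream $i$. By independence, $p'_{i,t}$ is the conditional probability that $\theta_{i,t}=1$ given the observations from all streams up to time $t$. Hence

$$E(R-V)-xE(R)=\sum_{i=1}^NE\{\delta_{i,t}(p'_{i,t}-x)\}\le NE(p'_t-x)^+=NB(\zeta)\Big(1-\frac x{1-q}\Big).$$

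The last step uses $A(\zeta)+B(\zeta)=B(\zeta)/(1-q)$. Substituting $(1-q)E(R)=E(R-V)+E(V-qR)$ and rearranging gives (8). ∎
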